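\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\EE}{\mathcal E}
\newcommand{\ES}{\mathcal S}
\newcommand{\gP}{\mathcal P}
\newcommand{\gQ}{\mathcal Q}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1\,|\,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Sensitivity of the inertial ADMM to its starting point:\\
a sharp relaxation threshold and a logarithmic modulus of continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

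\begin{document}
\maketitle

\begin{abstract}
We determine how far two runs of the inertial ADMM of Alves and Geremia can separate when they start $\eps$ apart. The subproblems are solved exactly, the inertia is $\alpha\in[0,1)$ and the relaxation is $\tau\in(0,1]$. Let $\varphi=(1-\alpha)^2/(1-\alpha+2\alpha^2)$. For $\tau\le\varphi$, the worst-case separation has order $\eps$. For $\varphi<\tau<2\varphi$, every run still converges, but the worst-case separation of the iterates, and of their limits, has exact order $1/\sqrt{\log(1/\eps)}$. In this range there is also a single problem in $\R^8$ on which the limit is not a H\"older function of the starting point. For $\tau>2\varphi$, the separation can be unbounded.

\medskip\noindent
2020 Mathematics Subject Classification: 90C25, 90C31, 47H05.

\medskip\noindent
Key words: Convex optimization, ADMM, inertial algorithms, relaxation, initialization stability.
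\end{abstract}

\section{Introduction}

Let $L:\HH\to\GG$ be a linear map between Euclidean spaces, and let $f$ and $g$ be closed proper convex functions on $\HH$ and $\GG$. We are concerned with the problem
\begin{equation}\label{eq:prob}
\minimize_{x\in\HH}\ f(x)+g(Lx).
\end{equation}
Alves and Geremia \cite{AG} solve \eqref{eq:prob} by a version of the alternating direction method of multipliers (ADMM) in which the multiplier and the second primal block are extrapolated before each sweep and under-relaxed after it. Their analysis compares a run with a solution. We compare two runs with each other, and ask whether runs that start close together stay close together.

The answer explains what the under-relaxation achieves. The largest relaxation for which the method is Lipschitz stable is exactly half of the threshold for convergence.

\medskip\noindent
{\bf Organization of the paper.}
Section \ref{sec:mot} formulates the question and places the answer in the literature. Section \ref{sec:alg} states the algorithm and rewrites it in terms of two nonexpansive maps. The upper bounds are Theorems \ref{th:lip} and \ref{th:upper} in Section \ref{sec:upper}. The lower bounds are Theorems \ref{th:lower} and \ref{th:fixed} in Section \ref{sec:lower}. Two lemmas on sequences are proved in Appendix \ref{sec:app}.

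\section{Motivation, related works and contributions}\label{sec:mot}

\noindent
{\bf Motivation.}
The standard ADMM produces pairs $p_k=(z_k,y_k)$ with $z_k\in\partial g(y_k)$. Such a pair is determined by the Douglas--Rachford variable $z_k+\gamma y_k$, where $\gamma>0$ is the penalty parameter, and this variable evolves under a nonexpansive map \cite{EB}. Perturbations therefore do not build up. This matters when one warm-starts the method or differentiates through it \cite{BPV}. The extrapolated and relaxed pairs of \cite{AG} leave the graph of $\partial g$, so the argument no longer applies.

\medskip\noindent
{\bf The extended-solution set.}
Following \cite{AG}, we give $\GG^2$ the norm $\norm{(z,y)}^2=\gamma^{-1}\norm z^2+\gamma\norm y^2$ and put
\[
\ES=\{(z,y)\in\GG^2\ |\ -y\in\partial(f^*\circ-L^*)(z),\ \ y\in\partial g^*(z)\}.
\]
We call \eqref{eq:prob} \emph{admissible} if it meets the two standing assumptions of \cite{AG}, namely $\ES\neq\emptyset$ and $\partial(f^*\circ-L^*)=-L\circ\partial f^*\circ-L^*$. The second is automatic when $L=I$.

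\medskip\noindent
{\bf Main contributions.}
Fix $\alpha\in[0,1)$, $\tau\in(0,1]$ and $\gamma>0$. For $0<\eps\le1/2$, define
\[
\Omega(\eps)=\sup\Big\{\sup_{k\ge0}\norm{p_k-p_k'}\ \Big|\ \dist(p_0,\ES)\le1,\ \norm{p_0-p_0'}\le\eps\Big\}.
\]
The outer supremum is over all admissible problems, in all dimensions, and all pairs of runs of Algorithm 1 below. With
\[
\varphi=\varphi(\alpha)=\frac{(1-\alpha)^2}{1-\alpha+2\alpha^2},
\]
we prove the following classification.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Relaxation & A single run & Two runs\\ \hline
$\tau\le\varphi$ & converges & $\Omega(\eps)\asymp\eps$\\
$\varphi<\tau<2\varphi$ & converges & $\Omega(\eps)\asymp1/\sqrt{\log(1/\eps)}$\\
$\tau>2\varphi$ & may be unbounded & $\Omega(\eps)=\infty$\\ \hline
\end{tabular}
\end{center}
Without relaxation ($\tau=1$), the middle row is $0<\alpha<1/3$. Thus arbitrarily small inertia changes the modulus from linear to logarithmic. The lower bound in that row holds for the limits of the runs, so the separation is permanent. The upper bound comes from Proposition \ref{pr:coarse}, which says that the method is Lipschitz stable up to the length of one step. We do not treat the curve $\tau=2\varphi$.

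\medskip\noindent
{\bf Related works.}
The closest result we know is that of Attia and Koren \cite{AK}. They show that Nesterov's method, whose inertia tends to $1$, can amplify a perturbation of the starting point exponentially on a smooth convex function. A similar effect for mirror descent is shown in \cite{VSSK}. We borrow from \cite{AK} the idea of fitting the objective to prescribed trajectories. To our knowledge, the stability threshold and the sharp modulus over an infinite horizon have not been studied for an inertial ADMM.

The bounds $\alpha<1/3$ and $\tau<2\varphi$ are familiar convergence conditions for inertial proximal point methods \cite{AA,AEGM,AC}, and several inertial ADMMs are designed to be such methods \cite{AEGM,BC,CCMY}. Direct extrapolation of $(z,y)$, as in \cite{AG,GOSB}, is a different iteration. For exact steps, Assumption B of \cite{AG} gives its convergence when $\tau<(1-\alpha)^2/(1+2\alpha+5\alpha^2)$, which lies within the first row. The third row is the known failure of inertia on rotations (see \cite{PL}) and is included for completeness.

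Our upper bounds use multipliers of Zames--Falb type \cite{ZF,LRP}. Such multipliers do not in general control the difference of two trajectories \cite{KS}; Proposition \ref{pr:coarse} quantifies what survives here. Lemma \ref{lm:real} uses a form of the Fitzpatrick function \cite{Fitz}. Lemma \ref{lm:rest} extends an initialization device for the heavy-ball method \cite[Lemma A.8]{PT} to families of runs.

\medskip\noindent
{\bf General notation.}
Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $(\alpha,\tau)$ unless we say otherwise. We regard $\CC$ as $\R^2$. For a sequence $w$, put
\[
\dot w_k=w_{k+1}-w_k,\qquad \widehat w_k=w_k+\alpha(w_k-w_{k-1}),\qquad
\norm w_{[K]}^2=\sum_{k=0}^K\norm{w_k}^2.
\]
On the unit circle we write $\zeta=e^{\ii\omega}$ and $\chi=|1-\zeta|^2\in[0,4]$, and $\int$ denotes the mean over $\omega$.

A \emph{filter} is a real rational function $\Phi(\zeta)$ with no pole in $|\zeta|\le1$. It is \emph{invertible} if $1/\Phi$ is also a filter. It acts on $(w_k)_{k\ge0}$ by multiplying the series $\sum w_k\zeta^k$, so $(\Phi w)_k$ is a combination of $w_k,\dots,w_0$ with geometrically decaying coefficients. If $|\Phi|\le1$ on the circle, Parseval's identity gives $\norm{\Phi w}_{[K]}\le\norm w_{[K]}$. If also $\Phi(0)=0$, then $\norm{\Phi w}_{[K]}\le\norm w_{[K-1]}$. By the Fej\'er--Riesz theorem, a quotient of polynomials in $\chi$ that are positive on $[0,4]$ equals $|\Phi|^2$ for some invertible filter $\Phi$.

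\section{The algorithm and some preliminary results}\label{sec:alg}

\noindent
\fbox{\begin{minipage}{0.97\textwidth}
{\bf Algorithm 1. The inertial ADMM of \cite{AG} with exact steps and constant inertia}
\begin{itemize}
\item[(0)] Take $p_{-1}=p_0=(z_0,y_0)\in\GG^2$. Repeat steps 1--4 for $k=0,1,\dots$
\item[(1)] $\widehat p_k=(\widehat z_k,\widehat y_k)=p_k+\alpha(p_k-p_{k-1})$.
\item[(2)] $x_k\in\argmin_x\{f(x)+\inner{\widehat z_k}{Lx}+\frac\gamma2\norm{Lx-\widehat y_k}^2\}$.
\item[(3)] $\widetilde y_k=\argmin_y\{g(y)-\inner{\widehat z_k}{y}+\frac\gamma2\norm{Lx_k-y}^2\}$ and $v_k=\widehat z_k+\gamma(Lx_k-\widetilde y_k)$.
\item[(4)] $p_{k+1}=(1-\tau)\widehat p_k+\tau(v_k,\widetilde y_k)$.
\end{itemize}
\end{minipage}}

\medskip\noindent
Two remarks relate this to \cite{AG}.
\begin{itemize}
\item[(i)] Algorithm 1 is their method with error tolerance $\sigma=0$ and $\alpha_k\equiv\alpha$, and with $\tau=1$ also allowed. For $\sigma>0$ the starting point does not determine the run, which is why we pose the question for $\sigma=0$. Exact steps pass the error test for every $\sigma$, so our examples are valid runs at every tolerance.
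\item[(ii)] The pair $(\alpha,\tau)=(0.33,0.999)$ from their experiments lies in the middle row, since $\varphi(0.33)\approx0.506$. Their test problem has a quadratic $g$, however, and Theorem \ref{th:lip}(b) shows that exact runs are Lipschitz stable on such problems.
\end{itemize}

From now on we describe $p=(z,y)$ by the coordinates
\begin{equation}\label{eq:coord}
t=\frac{z+\gamma y}{\sqrt{2\gamma}},\qquad s=\frac{z-\gamma y}{\sqrt{2\gamma}}.
\end{equation}
They satisfy $\norm t^2+\norm s^2=\norm p^2$ and $\norm t^2-\norm s^2=2\inner zy$. Define
\[
D_lw_k=\widehat w_k+\frac l\tau(w_{k+1}-\widehat w_k)=:\sum_{|i|\le1}\kappa_{l,i}w_{k+i}\qquad(l=0,1,2).
\]
Then $\sum_i\kappa_{l,i}=1$ and $\sum_ii\kappa_{l,i}=\alpha+l\beta$, where $\beta=(1-\alpha)/\tau$. To any sequence $p_k=(t_k,s_k)$ we attach the four sequences
\begin{equation}\label{eq:four}
u=D_1t,\qquad q=D_1s,\qquad b=D_0s,\qquad a=D_2t.
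\end{equation}

\begin{lemma}\label{lm:PQ}
For an admissible problem there are nonexpansive maps $P,Q:\GG\to\GG$ such that
\[
y\in\partial g^*(z)\iff s=Qt,\qquad -y\in\partial(f^*\circ-L^*)(z)\iff t=Ps.
\]
Steps 1--4 are equivalent to
\begin{equation}\label{eq:orbit}
a_k=Pb_k,\qquad q_k=Qu_k\qquad(k\ge0).
\end{equation}
\end{lemma}
\begin{proof}
The first claim is Minty's parametrization of a maximal monotone graph \cite{BCbook}. By admissibility, step 2 is solvable, and the pair $(\widehat z_k+\gamma(Lx_k-\widehat y_k),Lx_k)$ satisfies the second inclusion. Its $s$-coordinate is $\widehat s_k$. Its $t$-coordinate is $2w-\widehat t_k$, where $w=(\widehat z_k+\gamma Lx_k)/\sqrt{2\gamma}$. Hence $w=(\widehat t_k+P\widehat s_k)/2$. The pair $(v_k,\widetilde y_k)$ satisfies the first inclusion and has $t$-coordinate $w$. So step 4 says that $D_1t_k=w$ and $D_1s_k=Qw$. Since $D_2=2D_1-D_0$, this is \eqref{eq:orbit}.
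\end{proof}

Until the end of Section \ref{sec:upper}, $P$ and $Q$ may be any nonexpansive maps of a Euclidean space. An \emph{orbit} is a sequence $(p_k)_{k\ge-1}$ satisfying \eqref{eq:orbit}, and a \emph{run} is an orbit with $p_{-1}=p_0$. Tails of orbits are orbits, and $\ES$ is the set of constant orbits. Solving \eqref{eq:orbit} for $t_{k+1}$ and then for $s_{k+1}$ shows that, for a constant $C_1>1$, any two runs satisfy
\begin{equation}\label{eq:crude}
\norm{p_k-p_k'}\le C_1^k\norm{p_0-p_0'}.
\end{equation}
The \emph{gaps} of two sequences $p,p'$, possibly equal, are
\[
\gQ_{jk}(p,p')=\norm{u_j-u_k'}^2-\norm{q_j-q_k'}^2,\qquad
\gP_{jk}(p,p')=\norm{b_j-b_k'}^2-\norm{a_j-a_k'}^2.
\]
They are nonnegative for orbits.

Put $D_l(\lambda)=\sum_i\kappa_{l,i}\lambda^i$ and $\pi_l(\zeta)=\zeta D_l(1/\zeta)$, and let $d_l=|\pi_l|^2$ on the circle. In the next two lemmas we abbreviate
\[
x=\beta^2\chi,\quad m=1-\tau,\quad r=\frac{\tau\alpha(1+\alpha)}{(1-\alpha)^2},\quad
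E=\frac{\alpha\tau^2}{(1-\alpha)^4},\quad \Delta=1+m-r=2-\frac\tau\varphi.
\]

\begin{lemma}\label{lm:symb}
The polynomials $\pi_1,\pi_2$ are invertible filters, and $\pi_0(0)=0$. Moreover, $d_1=1+m(1-r)x+mEx^2$ and
\begin{equation}\label{eq:diff}
d_1-d_0=(1-\tau/\varphi)x+mEx^2,\qquad d_2-d_0=2\Delta x+2(1+m)Ex^2.
\end{equation}
\end{lemma}
\begin{proof}
We have $\pi_0=(1+\alpha)\zeta-\alpha\zeta^2$. For $l=1,2$, $\pi_l$ is a multiple of $1-\theta(1+\alpha)\zeta+\theta\alpha\zeta^2$ with $\theta=1-\tau/l\in[0,1)$. This has no zero in the closed disc, because $\theta\alpha<1$ and $\theta(1+\alpha)<1+\theta\alpha$.

On the circle, $|\pi_0|^2=1+\alpha(1+\alpha)\chi$ and $|1-\pi_0|^2=\chi((1-\alpha)^2+\alpha\chi)$. With $\kappa=l/\tau$ we have $\pi_l=\kappa+(1-\kappa)\pi_0$, so
\[
d_l=\kappa+(1-\kappa)|\pi_0|^2+\kappa(\kappa-1)|1-\pi_0|^2=1+(l-\tau)x(l-r+lEx).
\]
The formulas follow.
\end{proof}

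Let
\[
\Pi=\frac{(1-\rho)^2}{(1-\rho)^2+\rho\chi}=\frac{1-\rho}{1+\rho}\sum_{n\in\mathbb Z}\rho^{|n|}\zeta^n,\qquad
W^P=\Pi d_1,\qquad W^Q=\Pi\,\frac{d_0+d_2}2.
\]
Each $d_l$ is a trigonometric polynomial equal to $1$ at $\omega=0$. Multiplication by $d_l$ therefore changes the Fourier coefficients of $\Pi$ by factors $1+O(1-\rho)$, uniformly in $n$, as $\rho\to1$. We fix $\rho\in(0,1)$ so close to $1$ that both $W=W^P$ and $W=W^Q$ satisfy
\begin{equation}\label{eq:W}
W=\sum_{n\ge0}W_n\cos n\omega,\qquad0\le W_n\le C\rho^n,\qquad\sum_nW_n=1.
\end{equation}

\begin{lemma}\label{lm:mult}
If $\tau<2\varphi$, there are invertible filters $\Phi,\Psi$ such that, on the circle,
\begin{equation}\label{eq:freq}
|\Phi|^2d_0\le|\Psi|^2d_1\le|\Phi|^2d_2,
\end{equation}
and each of $\chi|\Phi|^2$, $\chi|\Psi|^2$ has the form $\sum_{n\ge1}\mu_n|1-\zeta^n|^2$ with $\mu_n\ge c\rho^n$.
\end{lemma}
\begin{proof}
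Let $\nu=\sqrt m$, $F=1-r+E$, $\Theta=(1+\nu x)^2+x$ and
\[
\psi=\frac{(1+(1+\nu)x)^2}{\Theta}=1+x-\frac{mx^3}\Theta.
\]
Lemma \ref{lm:symb} gives
\begin{align*}
(1+x)d_1-d_0&=\Delta x+mFx^2+mEx^3,\\
d_2-(1+x)d_1&=\Delta x+[(2+m)E-m(1-r)]x^2-mEx^3.
\end{align*}
Multiply by $\Theta$, then subtract $mx^3d_1$ from the first line and add it to the second:
\begin{align*}
\Theta(\psi d_1-d_0)&=\Delta x+[(1+2\nu)\Delta+mF]x^2+m(1+\nu)(2F-1+\nu)x^3+m(1+\nu)^2Ex^4,\\
\Theta(d_2-\psi d_1)&=\Delta x+[(1+2\nu-m)\Delta+m^2+(2+m)E]x^2\\
&\quad+[m(1-\nu)^2+2m\nu r+2(1+2\nu+m\nu)E]x^3+m(1-\nu)^2Ex^4.
\end{align*}
With $w=\tau/(1-\alpha)^2$ we have $F=1+\alpha(w^2-(1+\alpha)w)\ge1-\alpha$. Hence $2F\ge2\varphi>\tau\ge1-\nu$. All coefficients above are therefore nonnegative, and $\Delta>0$. It follows that $\psi d_1-d_0\ge c\chi$ and $d_2-\psi d_1\ge c\chi$. Choose the filters so that
\[
|\Phi|^2=\frac1{1+(1+\nu)x}+c'\Pi,\qquad|\Psi|^2=\frac{1+(1+\nu)x}\Theta+c'\Pi.
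\]
Since $d_l=1+O(\chi)$, condition \eqref{eq:freq} holds when $c'>0$ is small.

The polynomial $X^2-(1+2\nu)X+\nu^2$ takes the value $-\nu$ at $X=1+\nu$. So $\Theta=(1+\theta_1x)(1+\theta_2x)$ with $0\le\theta_1\le1+\nu\le\theta_2$, and $(1+(1+\nu)x)/\Theta$ is a convex combination of $1/(1+\theta_1x)$ and $1/(1+\theta_2x)$. Thus $|\Phi|^2$ and $|\Psi|^2$ are positive combinations of functions $1/((1-\varrho)^2+\varrho\chi)$ with $\varrho\in[0,1)$, and $\varrho=\rho$ occurs in both. The last claim now follows from the identity
\[
\frac{\chi}{(1-\varrho)^2+\varrho\chi}=\frac{1-\varrho}{1+\varrho}\sum_{n\ge1}\varrho^{n-1}|1-\zeta^n|^2.\qedhere
\]
\end{proof}

The next lemma will be applied both to the difference of two orbits and to the increments of one orbit.

\begin{lemma}\label{lm:loop}
Let $\Phi,\Psi$ be invertible filters satisfying \eqref{eq:freq}. Let $(p_k)_{k\ge-1}$ be any sequence such that, for all $K\ge0$, we have $\norm{q_K}\le\norm{u_K}$, $\norm{a_K}\le\norm{b_K}$ and
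\[
\Sigma_K:=\norm{\Psi u}_{[K]}^2-\norm{\Psi q}_{[K]}^2\ge0,\qquad
\Sigma_K':=\norm{\Phi b}_{[K]}^2-\norm{\Phi a}_{[K]}^2\ge0.
\]
Put $h=\norm{p_{-1}}+\norm{p_0}$. Then $\norm{p_K}\le Ch$ and $\Sigma_K+\Sigma_K'\le Ch^2$ for all $K$, where $C$ also depends on the filters.
\end{lemma}
\begin{proof}
The generating series of $D_lw$ is $\pi_l\sum_{k\ge0}w_{k+1}\zeta^k$ plus a polynomial of degree at most one that is linear in $(w_{-1},w_0)$. Hence
\[
b=(\pi_0/\pi_1)q+e,\qquad u=(\pi_1/\pi_2)a+e',\qquad\sum_k(\norm{e_k}+\norm{e_k'})\le Ch.
\]
Let $U_K=h+\max_{k\le K}\norm{u_k}$. Then $q_k,b_k,a_k=O(U_K)$ for $k\le K$. By \eqref{eq:freq}, the filters $\Phi\pi_0/(\Psi\pi_1)$ and $\Psi\pi_1/(\Phi\pi_2)$ have modulus at most $1$ on the circle, and the first vanishes at $0$. Expanding the squares gives
\[
\norm{\Phi b}_{[K]}^2\le\norm{\Psi q}_{[K-1]}^2+ChU_K,\qquad
\norm{\Psi u}_{[K]}^2\le\norm{\Phi a}_{[K]}^2+ChU_K.
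\]
Adding these, with $\Sigma_{-1}=0$, we obtain
\[
\norm{(\Psi u)_K}^2+\Sigma_{K-1}+\Sigma_K'\le ChU_K.
\]
Since $\Psi$ is invertible and $U_K$ is nondecreasing, $U_K\le h+C\sqrt{hU_K}$. So $U_K\le Ch$. This bounds $\Sigma_K$, $\Sigma'_K$, $u$ and $q$. Applying $1/\pi_1$ to $u$ and $q$ bounds $t$ and $s$.
\end{proof}

\section{Convergence and stability of Algorithm 1}\label{sec:upper}

\begin{theorem}[Lipschitz stability of Algorithm 1]\label{th:lip}
Any two runs satisfy $\sup_k\norm{p_k-p_k'}\le C\norm{p_0-p_0'}$ in each of the following cases:
\begin{itemize}
\item[(a)] $\tau\le\varphi$;
\item[(b)] $\tau<2\varphi$ and $Q$ is affine, as it is when $g$ is quadratic.
\end{itemize}
In particular, $\Omega(\eps)\asymp\eps$ when $\tau\le\varphi$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lm:loop} to $p-p'$. In case (a), \eqref{eq:diff} gives $d_0\le d_1\le d_2$, so we may take $\Phi=\Psi=1$. In case (b) we have $d_0\le d_2$, and we take $\Phi=1$ and $|\Psi|^2=d_0/d_1$. Then $\Sigma_K\ge0$, because the linear part of $Q$ is nonexpansive and commutes with $\Psi$. The bound $\Omega(\eps)\ge\eps$ comes from $k=0$.
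\end{proof}

In general we must first control the step lengths $h_k=\norm{p_k-p_{k-1}}+\norm{p_{k+1}-p_k}$.

\begin{lemma}\label{lm:steps}
If $\tau<2\varphi$, every orbit satisfies $h_k\le Ch_j$ for $k\ge j\ge0$, and
\[
\sum_{n\ge1}\rho^n\sum_{k\ge0}\big[\gQ_{k,k+n}(p,p)+\gP_{k,k+n}(p,p)\big]\le Ch_0^2.
\]
\end{lemma}
\begin{proof}
Apply Lemma \ref{lm:loop} to $\dot p$, with the filters of Lemma \ref{lm:mult}. The pointwise hypotheses hold because $P$ and $Q$ are nonexpansive. Lemma \ref{lm:ZF} gives
\[
\Sigma_K\ge c\sum_{0\le j<k\le K+1}\rho^{k-j}\gQ_{jk}(p,p)\ge0,
\]
and the same bound for $\Sigma_K'$ with $\gP$ in place of $\gQ$. This proves the second claim, and the first for $j=0$. For other $j$, pass to a tail.
\end{proof}

\begin{proposition}[Stability up to one step]\label{pr:coarse}
If $\tau<2\varphi$, any two orbits satisfy, for every $K\ge0$,
\[
\norm{p_K-p_K'}^2+\sum_{k=0}^{K-1}\norm{\dot p_k-\dot p_k'}^2\le C\big(\norm{p_0-p_0'}+h_0+h_0'\big)^2.
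\]
\end{proposition}
\begin{proof}
Write $\delta w=w-w'$ and $h=h_0+h_0'$. By Lemma \ref{lm:steps}, all increments of $\delta p$ are $O(h)$. Consider
\[
Y=\sum_{k=0}^{K-1}\sum_{n\ge0}\Big\{W_n^Q\big[\inner{\delta u_k}{\delta u_{k+n}}-\inner{\delta q_k}{\delta q_{k+n}}\big]
+W_n^P\big[\inner{\delta b_k}{\delta b_{k+n}}-\inner{\delta a_k}{\delta a_{k+n}}\big]\Big\}.
\]
By polarization,
\[
2\big[\inner{\delta u_j}{\delta u_k}-\inner{\delta q_j}{\delta q_k}\big]
=\gQ_{jk}(p,p')+\gQ_{jk}(p',p)-\gQ_{jk}(p,p)-\gQ_{jk}(p',p'),
\]
and likewise for $\gP$. The mixed gaps are nonnegative, so \eqref{eq:W} and Lemma \ref{lm:steps} give $Y\ge-Ch^2$.

We now evaluate the four parts of $Y$ by Lemma \ref{lm:sum}. Let $\ell=\frac12\sum_nn(W^Q_n-W_n^P)$ and $R=h(h+\norm{\delta p_0}+\norm{\delta p_K})$. The sums of $\norm{\delta t_k}^2$ cancel, as do those of $\norm{\delta s_k}^2$. Also,
\[
W^Qd_1-W^Pd_2=W^Pd_0-W^Qd_1=-\tfrac12\Pi d_1(d_2-d_0)\le-c\chi
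\]
by Lemma \ref{lm:symb}. Therefore
\[
Y\le(\ell-\beta)\norm{\delta t_K}^2-(\ell+\beta)\norm{\delta s_K}^2-c\sum_{k=0}^{K-1}\norm{\delta\dot p_k}^2+C\norm{\delta p_0}^2+CR.
\]
The vectors $\delta u_K,\delta a_K$ are within $O(h)$ of $\delta t_K$, and $\delta q_K,\delta b_K$ are within $O(h)$ of $\delta s_K$. Since $\norm{\delta q_K}\le\norm{\delta u_K}$ and $\norm{\delta a_K}\le\norm{\delta b_K}$, we get $\norm{\delta t_K}=\norm{\delta s_K}+O(h)$. The first two terms on the right thus add up to $-\beta\norm{\delta p_K}^2+O(R)$. Comparing the two bounds on $Y$ gives
\[
\beta\norm{\delta p_K}^2+c\sum_{k=0}^{K-1}\norm{\delta\dot p_k}^2\le C\big(\norm{\delta p_0}^2+h^2+h\norm{\delta p_K}\big).
\]
Young's inequality absorbs the last term.
\end{proof}

\begin{theorem}[Convergence and logarithmic stability of Algorithm 1]\label{th:upper}
Let $\tau<2\varphi$ and $\ES\ne\emptyset$.
\begin{itemize}
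\item[(a)] Every run converges to a point $p_\infty\in\ES$, and $h_k\le C\dist(p_0,\ES)/\sqrt{k+1}$ for every $k\ge0$.
\item[(b)] $\Omega(\eps)\le C/\sqrt{\log(1/\eps)}$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $p'$ be the constant orbit nearest to $p_0$. By \eqref{eq:crude}, $h_0\le C\dist(p_0,\ES)$. Proposition \ref{pr:coarse} then shows that the run is bounded and that $\sum_jh_j^2\le C\dist(p_0,\ES)^2$. The rate follows because $h_k\le Ch_j$ for $j\le k$. Since $h_k\to0$, any cluster point $p_\infty$ lies in $\ES$ by \eqref{eq:orbit}. Applied to tails, Proposition \ref{pr:coarse} gives $\sup_{k\ge j}\norm{p_k-p_\infty}\le C(\norm{p_j-p_\infty}+h_j)$. The right side tends to $0$ along a subsequence, so $p_k\to p_\infty$.

(b) Take two runs as in the definition of $\Omega$, and let $j\ge0$. Use \eqref{eq:crude} up to time $j$. After that time, use Proposition \ref{pr:coarse} for the tails, together with (a). This gives
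\[
\sup_k\norm{p_k-p_k'}\le C\big(C_1^j\eps+(j+1)^{-1/2}\big).
\]
Now take $j=\lfloor\log(1/\eps)/(2\log C_1)\rfloor$, so that $C_1^j\eps\le\sqrt\eps$.
\end{proof}

\section{Lower bounds for Algorithm 1}\label{sec:lower}

We write down the runs first and build $f$ and $g$ afterwards. Let $\EE$ be a Euclidean space. A family of sequences $(t_k,s_k)_{k\ge-1}$ in $\EE^2$ is \emph{compatible} if $p_{-1}=p_0$ for each member, and all gaps between members (including a member and itself) are nonnegative for $j,k\ge0$. Compatibility is preserved by a common scaling, and gaps add under orthogonal products.

\begin{lemma}\label{lm:real}
Suppose that a compatible family has a convergent member. Then, up to a linear isometry, its members are runs of Algorithm 1 on one admissible problem with $\HH=\GG=\EE\times\EE$ and $L=I$. If the family is bounded, then $f$ and $g$ are Lipschitz.
\end{lemma}
\begin{proof}
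Map $(t,s)\in\EE^2$ to the pair $z=\sqrt{\gamma/2}\,(t,s)$, $y=(t,-s)/\sqrt{2\gamma}$. Its coordinates \eqref{eq:coord} are $(t,0)$ and $(0,s)$, so the map is an isometry. For two such pairs,
\[
\inner z{y'}=\tfrac12(\inner t{t'}-\inner s{s'})=\inner{z'}y.
\]
Let $\Gamma_Q$ be the image of all the pairs $(u_k,q_k)$ of the family, and $\Gamma_P$ that of all the pairs $(a_k,b_k)$. By compatibility, $\inner{z-z'}{y-y'}$ is nonnegative on $\Gamma_Q$ and nonpositive on $\Gamma_P$. Define
\[
g(w)=\sup_{(z,y)\in\Gamma_Q}\big\{\inner zw-\tfrac12\inner zy\big\},\qquad
f(w)=\sup_{(z,y)\in\Gamma_P}\big\{\tfrac12\inner zy-\inner zw\big\}.
\]
The symmetry above gives
\[
\inner z{y'}-\tfrac12\inner zy=\tfrac12\inner{z'}{y'}-\tfrac12\inner{z-z'}{y-y'}.
\]
So for $(z',y')\in\Gamma_Q$, the supremum defining $g(y')$ is attained at $(z',y')$, and $z'\in\partial g(y')$. In the same way, $-z'\in\partial f(y')$ for $(z',y')\in\Gamma_P$. The limit of the convergent member lies in the closures of both sets, and hence in $\ES$. The problem is therefore admissible, and every member satisfies \eqref{eq:orbit}. For a bounded family the slopes $z$ are bounded.
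\end{proof}

One extra coordinate takes care of the starting condition $p_{-1}=p_0$.

\begin{lemma}\label{lm:rest}
Let $\tau<2\varphi$. There is $\eps_0\in(0,1)$, and for each $C_0>0$ there is a sequence $(\bar p_k)_{k\ge-1}$ in $\R^2$ tending to $0$, with the following property. Let $(p_k^\eps)_{k\ge0}$, $\eps\in J\subset[-\eps_0,\eps_0]$, be sequences such that
\begin{itemize}
\item[(a)] $\norm{p^\eps_k}\le C_0$ for all $k$, and $\norm{p_k^\eps-p_k^{\eps'}}\le C_0|\eps-\eps'|$ for $k=0,1$;
\item[(b)] all their gaps with $j,k\ge1$ are nonnegative.
\end{itemize}
Put $p^\eps_{-1}=p^\eps_0$. Then the product sequences $p^\eps\oplus(1+\eps)\bar p$ form a compatible family.
\end{lemma}
\begin{proof}
Consider the scalar run with $P=Q=\theta I$, $0<\theta<1$, and $t_0=s_0=1$. It tends to $0$ by Theorem \ref{th:upper}(a). By induction, $b_k$ and $u_k$ are polynomials in $\theta$ of degrees $2k$ and $2k+1$. Avoiding countably many values, we fix $\theta$ so that $u_k\ne u_0$ and $b_k\ne b_0$ for all $k\ge1$. Since $u_0,b_0\ge1/2$ and $u_k,b_k\to0$, there are $c,\eps_0>0$ with
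\[
|(1+\eps)u_k-(1+\eps')u_0|\ge c,\qquad|(1+\eps)b_k-(1+\eps')b_0|\ge c
\]
for all $k\ge1$ and $|\eps|,|\eps'|\le\eps_0$.

Let $\bar p$ be $T$ times this run. The new coordinate contributes a nonnegative amount to every gap. If exactly one of $j,k$ is $0$, it contributes at least $(1-\theta^2)T^2c^2$, while the old coordinates contribute at least $-CC_0^2$. If $j=k=0$, the corresponding amounts are $(1-\theta^2)T^2|\eps-\eps'|^2/4$ and $-CC_0^2|\eps-\eps'|^2$. It suffices to take $T$ to be a large multiple of $C_0$.
\end{proof}

The next lemma is the source of the instability: a perturbation can grow when its $s$-part turns and its $t$-part does not. Write $d_l=1+e_l\omega^2+O(\omega^4)$, so that $e_l=-\frac12\sum_{i,j}\kappa_{l,i}\kappa_{l,j}(i-j)^2$. By \eqref{eq:diff}, $e_0>e_1$ exactly when $\tau>\varphi$.

\begin{lemma}\label{lm:spiral}
Let $\tau>\varphi$, $\vartheta=(e_0-e_1)/(16\beta)$ and $e_*=(e_0+e_1)/4$. There is $\eta\in(0,1)$ with $\vartheta\eta\le1$ for which the following holds. Suppose that $0<\omega_k\le\eta$ and $|\log(\omega_{k+1}/\omega_k)|\le\eta$ for all $k\ge0$. For $t_0>0$, define a sequence in $\CC^2$ by
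\begin{equation}\label{eq:spiral}
t_{k+1}=t_ke^{\vartheta\omega_k^2},\qquad s_k=t_ke^{-e_*\omega_k^2+\ii\theta_k},\qquad\theta_k=\sum_{j<k}\omega_j.
\end{equation}
Then $|q_k|\le|u_k|$ and $|a_k|\le|b_k|$ for all $k\ge1$.
\end{lemma}
\begin{proof}
We have $\omega_{k\pm1}=\omega_k(1+O(\eta))$. Hence both $D_lt_k/t_k$ and $D_l|s|_k/|s_k|$ equal $1+((\alpha+l\beta)\vartheta+O(\eta))\omega_k^2$. Moreover,
\begin{align*}
|D_ls_k|^2&=(D_l|s|_k)^2-\sum_{i,j}\kappa_{l,i}\kappa_{l,j}|s_{k+i}||s_{k+j}|\big(1-\cos(\theta_{k+i}-\theta_{k+j})\big)\\
&=(D_l|s|_k)^2+(e_l+O(\eta))\omega_k^2|s_k|^2.
\end{align*}
It follows that
\begin{align*}
\log|u_k/q_k|&=\big(e_*-\tfrac12e_1+O(\eta)\big)\omega_k^2=\big(\tfrac14(e_0-e_1)+O(\eta)\big)\omega_k^2,\\
\log|b_k/a_k|&=\big(\tfrac12e_0-e_*-2\beta\vartheta+O(\eta)\big)\omega_k^2=\big(\tfrac18(e_0-e_1)+O(\eta)\big)\omega_k^2.
\end{align*}
Both are positive when $\eta$ is small.
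\end{proof}

The spiral \eqref{eq:spiral} may have negative gaps between different times. We compensate for them with a \emph{carrier}: a sequence with positive gaps, placed in other coordinates and shared by all the runs.

\begin{theorem}[Sharpness of the logarithmic modulus]\label{th:lower}
Let $\varphi<\tau<2\varphi$ and $0<\eps\le1/2$. There is an admissible problem, with $L=I$ and $f,g$ Lipschitz, that has two runs satisfying
\[
\dist(p_0,\ES)\le1,\qquad\norm{p_0-p_0'}\le\eps,\qquad\norm{p_\infty-p_\infty'}\ge\frac c{\sqrt{\log(1/\eps)}}.
\]
Consequently, $\Omega(\eps)\asymp1/\sqrt{\log(1/\eps)}$.
\end{theorem}
\begin{proof}
Let $M$ be a large integer and $N=M^2$. For $j<k$, put $H_{jk}=\min\{(k-j)^2/N^2,\,1/N\}$.

\emph{The carrier.} For a constant $\Lambda\ge1$ to be chosen, define in $\CC^M$
\[
t_k=M^{-1/2}(\lambda_1^k,\dots,\lambda_M^k),\qquad s_k=e^{-\beta\Lambda/N}t_k,\qquad\lambda_n=e^{(-\Lambda+\ii n)/N}.
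\]
Near $w=0$ we have $\log D_l(e^w)=(\alpha+l\beta)w+O(|w|^2)$. So for large $M\ge\Lambda$,
\[
\log|D_l(\lambda_n)|=\frac{-(\alpha+l\beta)\Lambda+O(1)}N,
\]
with $O(1)$ independent of $\Lambda$. In each coordinate, the ratios $q_k/u_k$ and $a_k/b_k$ are therefore independent of $k$ and have modulus $e^{(-\beta\Lambda+O(1))/N}$. Fix $\Lambda$ so that these moduli are at most $e^{-1/N}$. For $1\le j<k$, both gaps of the carrier are then at least
\[
\frac cN\norm{t_j-t_k}^2=\frac cNe^{-2\Lambda j/N}\cdot\frac1M\sum_{n=1}^M|1-\lambda_n^{k-j}|^2.
\]
Let $\omega=(k-j)/N$. If $\omega>1$, each term of the last mean is at least $(1-e^{-\Lambda})^2$. If $\omega\le1$, the mean is at least $e^{-\Lambda}V$, where $V=\frac1M\sum_n|1-e^{\ii n\omega}|^2$. When $M\omega\le\pi$, the inequality $|1-e^{\ii n\omega}|\ge2n\omega/\pi$ gives $V\ge cM^2\omega^2$. When $M\omega>\pi$, we have $|\sum_ne^{\ii n\omega}|\le1/\sin(\omega/2)\le2.1/\omega\le3M/4$, so $V\ge1/2$. In all cases,
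\begin{equation}\label{eq:carrier}
\gP_{jk},\ \gQ_{jk}\ \ge\ cH_{jk}e^{-2\Lambda j/N}\qquad(1\le j<k).
\end{equation}

\emph{The spiral.} Now let $(t_k,s_k)$ be the sequence \eqref{eq:spiral} with $t_0=\eps_N:=e^{-\vartheta\eta^2N}/(\eta N)$ and
\[
\omega_k=\min\Big\{\eta,\frac1{Nt_k}\Big\}\quad(k\le2N),\qquad\omega_k=\omega_{2N}e^{-\eta(k-2N)}\quad(k>2N).
\]
Lemma \ref{lm:spiral} applies, because $\log(t_{k+1}/t_k)\le\vartheta\eta^2\le\eta$. For $k\le N$ we have $\omega_k=\eta$, and $t_N=1/(\eta N)$. For $N\le k\le2N$ we have $\omega_kt_k=1/N$, so $t_{k+1}^2-t_k^2\asymp N^{-2}$. After time $2N$, $t_k$ grows only by a bounded factor. Thus the spiral converges, and
\[
\lim_kt_k=\sup_kt_k\asymp N^{-1/2},\qquad
|\dot t_k|+|\dot s_k|\le C\omega_kt_k\le\frac CNe^{-\eta(k-2N)_+}.
\]
If $N\ge\Lambda/\eta$, each of its four sequences $w\in\{u,q,b,a\}$ therefore satisfies
\begin{equation}\label{eq:defect}
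|w_j-w_k|^2\le CH_{jk}e^{-2\eta(j-2N)_+}\le Ce^{4\Lambda}H_{jk}e^{-2\Lambda j/N}\qquad(1\le j<k).
\end{equation}

\emph{The two runs.} Let $p^\pm$ be the product of the carrier with $\pm c_0$ times the spiral, where $0<c_0\le1$. For equal signs, the spiral contributes at least $-c_0^2|q_j-q_k|^2$ to $\gQ_{jk}$. For opposite signs, the parallelogram law and Lemma \ref{lm:spiral} show that it contributes
\[
c_0^2\big(|u_j+u_k|^2-|q_j+q_k|^2\big)\ge-c_0^2|u_j-u_k|^2.
\]
The same holds for $\gP_{jk}$, with $(b,a)$ in place of $(u,q)$. By \eqref{eq:carrier} and \eqref{eq:defect}, all gaps with $j,k\ge1$ are nonnegative for some $c_0$ independent of $N$.

Apply Lemma \ref{lm:rest} with $J=\{\pm\eps_N\}$ and with $C_0$ independent of $N$. Scale the resulting pair by a constant so that all its terms have norm at most $1/2$, and apply Lemma \ref{lm:real}. We obtain two convergent runs with
\[
\dist(p_0,\ES)\le\norm{p_0-p_\infty}\le1,\qquad\norm{p_0-p_0'}\le Ce^{-\vartheta\eta^2N},\qquad\norm{p_\infty-p'_\infty}\ge\frac c{\sqrt N}.
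\]
Take $M=\lceil C'\sqrt{\log(1/\eps)}\,\rceil$ with a large constant $C'$. The last assertion then follows from Theorem \ref{th:upper}(b).
\end{proof}

The problem just constructed depends on $\eps$ and has dimension $4M+6$. A logarithmic loss also occurs on one fixed problem.

\begin{theorem}[Failure of H\"older continuity on a single problem]\label{th:fixed}
Let $\varphi<\tau<2\varphi$. There is an admissible problem on $\R^8$, with $L=I$ and $f,g$ Lipschitz, and there are starting points $p_0^n\to p_0$, $p_0^n\ne p_0$, such that
\[
\norm{p_\infty^n-p_\infty}\ge c\,\big|\log\norm{p_0^n-p_0}\big|^{-5}.
\]
In particular, the map from starting points to limits is not H\"older continuous at $p_0$ for any exponent.
\end{theorem}
\begin{proof}
\emph{The carrier.} Take the real sequences $t_k=1/(k+k_0)$ and $s_k=1/(k+k_0+\beta)$. With $K=k+k_0$,
\begin{align*}
-\dot u_k,\ -\dot b_k&=K^{-2}-(1+2\alpha+2\beta)K^{-3}+O(K^{-4}),\\
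-\dot q_k,\ -\dot a_k&=K^{-2}-(1+2\alpha+4\beta)K^{-3}+O(K^{-4}).
\end{align*}
For a large constant $k_0$, all four decrements are at least $K^{-2}/2$, and those in the first line exceed those in the second by at least $\beta K^{-3}$. Summing from $j$ to $k-1$ and factoring the difference of squares gives $\gP_{jk},\gQ_{jk}\ge cj^{-5}$ for $1\le j<k$.

\emph{Truncated rotations.} For $\xi\in\CC$ with $|\xi|\le1$ and for $\varrho>0$, there is a nonexpansive map $T_{\xi,\varrho}:\CC\to\CC$ that multiplies by $\xi$ on the disc $|w|\le\varrho$ and moves no point by more than $4\varrho$. Indeed, for a unit vector $e$, the map $w\mapsto w-2\operatorname{proj}_{[-\varrho,\varrho]}(\inner we)\,e$ is nonexpansive, acts as a reflection on the disc, and moves points by at most $2\varrho$. Composing two such maps settles the case $|\xi|=1$. Any other $\xi$ is the average of two unimodular numbers, and we average the corresponding maps.

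\emph{The perturbations.} Let $p^*$ be the spiral \eqref{eq:spiral} with $t_0=1$ and $\omega_k\equiv\eta$. Thus $t_k^*=\lambda^k$ and $s_k^*=e^{-e_*\eta^2}\mu^k$, where $\lambda=e^{\vartheta\eta^2}$ and $\mu=\lambda e^{\ii\eta}$. By Lemma \ref{lm:spiral}, $q_k^*=\xi_ku_k^*$ and $a_k^*=\xi_k'b_k^*$ with $|\xi_k|,|\xi_k'|\le1$. Since $0<\eta<\pi$, we can choose integers $N_1\ge2$ and $N_{n+1}\ge N_n^2$ with $\operatorname{Re}(\mu^{N_n}(\mu-\alpha))\ge0$. Set $N_0=0$ and
\[
\varrho_k=c_1N_n^{-5}\qquad(N_{n-1}<k\le N_n),
\]
where $0<c_1\le1$. Then $\varrho_k$ is nonincreasing, $\varrho_k\le c_1k^{-5}$, and $\sum_{k>N_n}\varrho_k=O(N_n^{-8})$.

For $|\eps|\le\eps_0$, define a sequence in $\CC^2$ by $(t_k,s_k)=\eps p_k^*$ for $k=0,1$, and by
\[
a_k=T_{\xi_k',\varrho_k}b_k,\qquad q_k=T_{\xi_k,\varrho_k}u_k\qquad(k\ge1).
\]
These equations determine $t_{k+1}$ and then $s_{k+1}$. Put $I_k=t_k+s_k-\alpha(t_{k-1}+s_{k-1})$. From \eqref{eq:four},
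\begin{equation}\label{eq:inv}
I_{k+1}-I_k=\tau(a_k-b_k+q_k-u_k)=O(\varrho_k),\qquad D_1(t-s)_k=u_k-q_k=O(\varrho_k).
\end{equation}
The first relation bounds $t+s$, since $\alpha<1$. The second bounds $t-s$, since $\pi_1$ is invertible. These bounds are uniform in $\eps$ and $c_1$.

Gaps between these sequences at equal times $k\ge1$ are nonnegative, because the same nonexpansive maps are used. For $1\le j<k$ they are at least $-C\varrho_j\ge-Cc_1j^{-5}$, by boundedness and the displacement bound. Fix $c_1$ so small that the gaps of the carrier compensate for this. The sequence with $\eps=0$ vanishes, so its product with the carrier converges. Lemmas \ref{lm:rest} and \ref{lm:real}, with $\EE=\R\times\CC\times\R$, turn all the products into runs on one problem in $\R^8$. They converge by Theorem \ref{th:upper}(a).

\emph{The limits.} Let $\eps_n=c_2N_n^{-5}\lambda^{-N_n}$. Choose $c_2$ so small that $\eps_n\le\eps_0$ and $\eps_n\max\{|u_k^*|,|b_k^*|\}\le\varrho_{N_n}$ for $1\le k\le N_n$. The perturbation with $\eps=\eps_n$ then equals $\eps_np^*$ up to index $N_n+1$. By the choice of $N_n$,
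\[
\operatorname{Re}I_{N_n+1}\ge\eps_n\lambda^{N_n}(\lambda-\alpha)\ge(1-\alpha)c_2N_n^{-5}.
\]
By \eqref{eq:inv}, $I_k$ changes by only $O(N_n^{-8})$ afterwards. Its limit is $(1-\alpha)(t_\infty+s_\infty)$. Let $p^n$ and $p$ be the runs with $\eps=\eps_n$ and $\eps=0$. For large $n$ we obtain $\norm{p^n_\infty-p_\infty}\ge cN_n^{-5}$, whereas $0<\norm{p_0^n-p_0}\le C\lambda^{-N_n}$. Discarding finitely many $n$ proves the claim.
\end{proof}

\begin{proposition}
If $\tau>2\varphi$, then $\Omega(\eps)=\infty$ for every $\eps$.
\end{proposition}
\begin{proof}
By \eqref{eq:diff}, $d_2<d_0$ for small $\omega\ne0$. So there is $\lambda\in\CC$ with $|\lambda|>1$ such that $\xi=D_2(\lambda)/D_0(\lambda)$ satisfies $|\xi|<1$. Let $t$ solve $D_2t=\xi D_0t$ with $t_{-1}=t_0=\eps/2$, and let $s=t$. One characteristic root of this recurrence is $\lambda$. The other, $\lambda'$, differs from $1$ because $\xi\ne1$. Hence $t_k-\lambda't_{k-1}=\lambda^k(1-\lambda')t_0$ is unbounded. The sequence $(t,s)$ and the zero sequence form a compatible family, and Lemma \ref{lm:real} applies.
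\end{proof}

\appendix
\section{Auxiliary results}\label{sec:app}

Both lemmas use the following form of Parseval's identity. If $(w_k)_{k\in\mathbb Z}$ has summable increments, then
\begin{equation}\label{eq:pars}
\sum_{k\in\mathbb Z}\norm{w_{k+n}-w_k}^2=\int\frac{|1-\zeta^n|^2}\chi\Big\|\sum_k\dot w_k\zeta^k\Big\|^2.
\end{equation}
The first lemma is a finite-horizon inequality of Zames--Falb type in which the remainder is kept.

\begin{lemma}\label{lm:ZF}
Let $\Psi$ be an invertible filter with $\chi|\Psi|^2=\sum_{n\ge1}\mu_n|1-\zeta^n|^2$ and $\mu_n\ge0$. Let $q_k=Qu_k$ for $k\ge0$, where $Q$ is nonexpansive. Then
\[
\norm{\Psi\dot u}_{[K]}^2-\norm{\Psi\dot q}_{[K]}^2\ge\sum_{0\le j<k\le K+1}\mu_{k-j}\big(\norm{u_j-u_k}^2-\norm{q_j-q_k}^2\big).
\]
\end{lemma}
\begin{proof}
Both sides depend only on $u_0,\dots,u_{K+1}$. Since $\Psi$ is invertible, we may redefine the later terms so that $(\Psi\dot u)_k=0$ for $k>K$. Then $\dot u$ decays geometrically. Set $u_k=u_0$ for $k<0$, and $q_k=Qu_k$ for all $k\in\mathbb Z$. By \eqref{eq:pars},
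\[
\norm{\Psi\dot u}_{[K]}^2=\sum_{j<k}\mu_{k-j}\norm{u_j-u_k}^2,\qquad
\norm{\Psi\dot q}_{[K]}^2\le\sum_{j<k}\mu_{k-j}\norm{q_j-q_k}^2,
\]
where the sums run over all integers. Subtract, and discard the nonnegative terms outside the stated range.
\end{proof}

\begin{lemma}\label{lm:sum}
Let $W$ satisfy \eqref{eq:W}, and let $(w_k)_{k\ge-1}$ have increments of norm at most $h$. Put $X=\sum_{k=0}^{K-1}\dot w_k\zeta^k$ and $R=h(h+\norm{w_0}+\norm{w_K})$. Then
\begin{align*}
\sum_{k=0}^{K-1}\sum_{n\ge0}W_n\inner{D_lw_k}{D_lw_{k+n}}
&=\sum_{k=0}^{K-1}\norm{w_k}^2+\int\frac{Wd_l-1}\chi\norm X^2\\
&\quad+\Big(\alpha+l\beta+\frac12\sum_nnW_n\Big)\big(\norm{w_K}^2-\norm{w_0}^2\big)+O(R).
\end{align*}
\end{lemma}
\begin{proof}
Let $i,j\ge-1$ and $B=(1+|i|+|j|)^3R$. Shifting the index of summation by $i$ changes $|i|$ terms at each end, so
\[
\sum_{k=0}^{K-1}\norm{w_{k+i}}^2=\sum_{k=0}^{K-1}\norm{w_k}^2+i\big(\norm{w_K}^2-\norm{w_0}^2\big)+O(B).
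\]
Let $\bar w$ agree with $w$ on $[0,K]$, equal $w_0$ before that interval, and equal $w_K$ after it. The sums $\sum_{k=0}^{K-1}\norm{w_{k+i}-w_{k+j}}^2$ and $\sum_{k\in\mathbb Z}\norm{\bar w_{k+i}-\bar w_{k+j}}^2$ differ in $O(1+|i|+|j|)$ terms, each at most $(i-j)^2h^2$. Polarization and \eqref{eq:pars} now give
\[
\sum_{k=0}^{K-1}\inner{w_{k+i}}{w_{k+j}}=\sum_{k=0}^{K-1}\norm{w_k}^2+\frac{i+j}2\big(\norm{w_K}^2-\norm{w_0}^2\big)+\int\frac{\cos((i-j)\omega)-1}\chi\norm X^2+O(B).
\]
Take $j=i'+n$, multiply by $W_n\kappa_{l,i}\kappa_{l,i'}$, and sum over $|i|,|i'|\le1$ and $n\ge0$. The errors are summable because $W_n\le C\rho^n$.
\end{proof}

\end{document}
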